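\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\softO}{\tilde{O}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{A Faster Strongly Polynomial Algorithm for\\ Transportation in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a directed planar graph with $n$ vertices and arcs in total, with
arbitrary real costs, capacities, and supplies. We show that a minimum cost flow
in $G$, if one exists, can be computed exactly in $n^{3/2+o(1)}$ expected time on
a real RAM. The bound does not depend on the numbers in the input. In particular,
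it holds for the transportation problem under the shortest-path metric of a planar
graph, where Orlin's strongly polynomial algorithm takes $\softO(n^2)$ time. The
algorithm combines planar duality with three Las Vegas subroutines:
\begin{itemize}
\item All distances among $k$ vertices of a strongly connected planar digraph with
nonnegative real lengths, in $\softO(n+k\sqrt n+k^2)$ expected time.
\item Uncapacitated minimum cost flow in a graph of size $m$, with real supplies
and polynomially bounded integer costs, in $m^{1+o(1)}$ expected time.
\item Transportation among $k$ points, with real supplies and an explicit matrix
of real costs, in $k^{2+o(1)}$ expected time.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed graph with costs $c:E\to\reals$, capacities
$u:E\to[0,\infty]$, and supplies $\phi:V\to\reals$ that sum to zero. A
\emph{flow} is a vector $x$ with $0\le x\le u$ whose net outflow at each vertex
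$v$ is $\phi(v)$. The \emph{minimum cost flow problem} asks for a flow that
minimizes $c\cdot x$. With infinite capacities and positive costs, this is the
\emph{transportation problem} between the vertices of positive and of negative
supply under shortest-path distances, and the optimal cost is the \emph{earth
mover's distance}. We study the case in which $G$ is planar, as it is for an image
grid or a triangulated terrain, and we write $n=|V|+|E|$.

An algorithm is \emph{strongly polynomial} if its number of arithmetic operations
is polynomial in $n$ alone and its intermediate numbers have polynomial length on
rational input. Tardos~\cite{Tardos} gave the first such algorithm for minimum
cost flow. Orlin's algorithm~\cite{Orlin} performs $O(n\log n)$ shortest path
computations, so it takes $\softO(n^2)$ time.\footnote{The notation $\softO$ hides
factors polylogarithmic in the size of the instance.} Agarwal, Fox, Panigrahi,
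Varadarajan, and Xiao~\cite{AFPVX} implemented it within the same bound for $n$
points in the plane, by making each shortest path computation near-linear. To go
below quadratic time, an algorithm cannot search the whole graph once per vertex.

Much faster algorithms are known under restrictions on the numbers. For
polynomially bounded integer data, minimum cost flow takes near-linear time in
planar graphs~\cite{Dong}, and almost-linear~\cite{CKLPPS,BCK} and now
near-linear~\cite{Wice} time in general graphs. These bounds grow with the bit
length of the input. For matching in planar graphs, where all supplies are unit,
Lipton and Tarjan~\cite{LT} handle real costs in $O(n^{3/2}\log n)$ time.
Geometric transportation also has near-linear approximation
schemes~\cite{KNP,FoxLu}. Dadush et al.~\cite{DOSV} recently improved strongly
polynomial bounds for maximum flow. To our knowledge, no subquadratic strongly
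polynomial bound has been published for minimum cost flow in planar graphs.

\paragraph{Our results.}
Our main result (Section~\ref{sec:planar}) is a randomized strongly polynomial
algorithm that computes a minimum cost flow in a planar graph, if one exists, in
$n^{3/2+o(1)}$ expected time. Up to the $n^{o(1)}$ factor, this extends the
Lipton--Tarjan bound from matching to arbitrary real supplies and capacities. Like
Orlin's algorithm, ours contracts arcs that are certain to carry flow. It finds
$\Omega(\sqrt n)$ of them at a time in almost-linear time, using three subroutines.

The first (Section~\ref{sec:table}) computes all distances among $k$ vertices of a
strongly connected planar digraph with nonnegative lengths in
$\softO(n+k\sqrt n+k^2)$ expected time. This is near-linear for $k=\sqrt n$, where
the bounds for arbitrary sets of pairs give $\softO(n^{4/3})$~\cite{Cabello,MS}.
The closest earlier work is the fast construction of Voronoi diagrams in
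undirected planar graphs by Boneh et al.~\cite{Boneh}. We need directed graphs,
since contraction makes costs asymmetric, and we construct no Voronoi diagrams.

The second (Section~\ref{sec:small}) solves uncapacitated instances with real
supplies and polynomially bounded integer costs in almost-linear expected time.
Applied to the planar dual, it handles real costs and polynomially bounded integer
supplies. The third (Section~\ref{sec:dense}) solves a transportation problem on
$k$ points with an explicit real cost matrix in $k^{2+o(1)}$ expected time.

The main result needs an explicit planar graph. It does not improve the bound
of~\cite{AFPVX} for arbitrary point sets under the Euclidean distance.

\paragraph{Model.}
Real numbers are only added, subtracted, compared, and multiplied or divided by
integers of polylogarithmic length. Every rounding has a polynomially bounded
result and is done by binary search. Each number computed is thus a rational
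linear combination of the inputs, produced by polynomially many such operations,
so it has polynomial length on rational input. All outputs are exact, and only
running times are random.

\section{A Table of Planar Distances}
\label{sec:table}

We split the graph along a cycle separator. The main task is to combine the
distances from a source to the separator with the distances from the separator to
the targets. This is a min-plus product of a matrix and a vector, and planarity
allows us to compute it without reading the whole matrix.

\subsection{Bitonic matrices}

A sequence $\delta(1),\dots,\delta(\sigma)$ is \emph{bitonic} if its nonzero
\emph{steps} $\delta(i+1)-\delta(i)$, read cyclically, change sign at most twice.
Every set $\{i:\delta(i)\le\lambda\}$ is then a cyclic interval. A matrix is
bitonic if the difference of any two rows is bitonic.

\begin{lemma}
\label{lem:bitonic}
Let $P$ be a strongly connected plane digraph with nonnegative lengths, and let
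$s_1,\dots,s_\sigma$ be the vertices, in order, of a simple cycle that bounds a
face. Then the matrix $M[t,i]=\dist_P(s_i,t)$ is bitonic.
\end{lemma}

\begin{proof}
Let $\delta(i)=M[t,i]-M[t',i]$, and suppose its steps change sign at least four
times. Take the highest local minimum of $\delta$, the two local maxima next to
it, and any other local minimum. These give indices $i_1,i_2,i_3,i_4$ in cyclic
order with $\max\{\delta(i_1),\delta(i_3)\}<\min\{\delta(i_2),\delta(i_4)\}$.

The shortest paths from $s_{i_1}$ and $s_{i_3}$ to $t$ form a connected subgraph,
and so do those from $s_{i_2}$ and $s_{i_4}$ to $t'$. By planarity the two
subgraphs share a vertex. Hence for some $i\in\{i_1,i_3\}$ and $j\in\{i_2,i_4\}$
the path from $s_i$ to $t$ meets the path from $s_j$ to $t'$. Exchanging their
ends gives $M[t',i]+M[t,j]\le M[t,i]+M[t',j]$. This says
$\delta(j)\le\delta(i)$, a contradiction.
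\end{proof}

\begin{lemma}
\label{lem:product}
A bitonic $k\times\sigma$ matrix $M$ can be preprocessed in $\softO(k\sigma)$ time
so that, for any $\omega\in\reals^\sigma$, the values $\min_i(M[t,i]+\omega_i)$
for all rows $t$ can be computed in $\softO(k+\sigma)$ expected time.
\end{lemma}

\begin{proof}
\emph{Comparing two rows.} Let $\delta$ be the difference of two rows. Given
$\lambda$, we want the cyclic interval $\{i:\delta(i)\le\lambda\}$. Plain binary
search fails because $\delta$ may have long constant stretches. So, for every
dyadic block of step positions, we name the rows so that two rows have the same
name exactly when their steps agree throughout the block. The names are computed
bottom-up by sorting, as in~\cite{KMR}, in $\softO(k\sigma)$ time. With them we
find the first and last nonzero steps of $\delta$ in any dyadic block in
$O(\log\sigma)$ time.

Consider a block that runs from column $a$ to column $b$ and contains a nonzero
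step. Then $\delta$ is monotone on the block if and only if the first nonzero
step, the last nonzero step, and $\delta(b)-\delta(a)$ have the same sign. Indeed,
if all three are positive, the rest of the cycle contains a negative step, and a
negative step inside the block would give four sign changes. The negative case is
symmetric.

We split blocks recursively until $\delta$ is monotone on each. At most two blocks
of each size are split, since each of them contains a sign change. A binary search
in each of the $O(\log\sigma)$ resulting blocks finds the interval.

\emph{Reporting small entries.} Given thresholds $\mu_t$ and a set $I$ of columns,
we want all pairs $(t,i)$ with $i\in I$ and $M[t,i]+\omega_i<\mu_t$. Build a
balanced binary tree on the rows. At each node store the lower envelope of the
functions $i\mapsto M[t,i]-\mu_t$ of its rows, breaking ties by row index. Two
rows cannot appear on an envelope in the order $t,t',t,t'$. So an envelope of $r$
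rows has at most $2r-1$ intervals~\cite{SA}, and it is obtained from the
envelopes of the children by $O(r)$ comparisons of two rows. The tree takes
$\softO(k)$ time to build.

For each $i\in I$, descend from the root into those nodes whose envelope at $i$ is
less than $-\omega_i$. Every such node has a reported pair below it. The total
time is $\softO(k+\sigma+\text{number of pairs reported})$.

\emph{Choosing thresholds.} We use random sampling in the manner of Clarkson and
Shor~\cite{CS}. Let $I_0$ contain all columns. Form $I_{j+1}$ from $I_j$ by
keeping column $1$, and keeping each remaining column with probability $1/2$. Only
column $1$ is left after $O(\log\sigma)$ rounds in expectation.

We process these sets in reverse order. If $\mu_t$ is the minimum for row $t$ over
$I_{j+1}$, then reporting with $I=I_j$ gives the minima over $I_j$. In the sorted
order of row $t$ on $I_j$, the reported columns precede the first column that was
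kept. So each row reports at most one pair per round in expectation.
\end{proof}

\subsection{Computing the table}

Let $G$ be a strongly connected planar digraph with nonnegative lengths and $k$
\emph{terminals}. We discard loops and all but the shortest of parallel arcs. We
triangulate, and make every edge traversable in both directions, using new arcs
longer than any distance in the input graph. In linear time we find a simple
cycle $S$ of $O(\sqrt n)$ vertices with at most two thirds of the vertices
strictly on either side~\cite{Miller}. Let $P_0$ and $P_1$ be the two sides, each
including $S$.

We apply Klein's structure~\cite{Klein} to each $P_j$ and its reverse. After
$\softO(n)$ preprocessing, it returns the distance in $P_j$ between a vertex of
$S$ and any other vertex, in either direction, in $O(\log n)$ time. Given the
distances within $P_0$ and $P_1$ among the vertices of $S$, and $\softO(n)$ more
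preprocessing, the algorithm of Fakcharoenphol and Rao~\cite{FR} runs Dijkstra's
algorithm on $S$ from any initial labels in $\softO(\sqrt n)$ time. So for each
terminal $r$ we obtain $\dist_G(r,s)$ for all $s\in S$ in $\softO(\sqrt n)$ time.

For a terminal $t$ in $P_j$, the shortest walk from $r$ to $t$ that meets $S$ has
length
\[
\min_{s\in S}\ \bigl(\dist_G(r,s)+\dist_{P_j}(s,t)\bigr).
\]
By Lemmas~\ref{lem:bitonic} and~\ref{lem:product}, these values take
$\softO(k\sqrt n)$ preprocessing and then $\softO(k+\sqrt n)$ expected time for
each $r$.

A path that avoids $S$ stays on one side, so we recurse on $P_0$ and $P_1$ with
the terminals that are not on $S$. The recursion has depth $O(\log n)$, its graphs
have total size $O(n\log n)$, and the terminal sets at each depth are disjoint. We
obtain the following.

\begin{theorem}
\label{thm:table}
In a strongly connected planar digraph of size $n$ with nonnegative real lengths,
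all distances among $k$ given vertices can be computed in
$\softO(n+k\sqrt n+k^2)$ expected time.
\end{theorem}

\section{An Almost-Linear Algorithm for Small Costs}
\label{sec:small}

Planarity plays no part in this section or the next. In both, $n$ denotes the
number of vertices, and instances are assumed to be larger than a suitable
constant.

\subsection{Minimum cost flow definitions}
\label{sec:defs}

A \emph{network} is a digraph with costs, supplies, and infinite capacities. For
an arc vector $f$ of any sign, $\partial f$ is its vector of net outflows. A
\emph{potential} is a function $y:V\to\reals$, considered up to an additive
constant, and $\|y\|=\max y-\min y$. The \emph{slack} of an arc is
$s_y(v,w)=c(v,w)-y(v)+y(w)$, and the arc is \emph{tight} if its slack is zero. For
all $f,y,y'$,
\begin{equation}
\label{eq:identity}
\sum_e f_e\bigl(s_y(e)-s_{y'}(e)\bigr)=\partial f\cdot(y'-y).
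\end{equation}

An \emph{optimal} potential maximizes $\phi\cdot y$ subject to $s_y\ge0$. The
\emph{error} $\err_H(y)$ of $y$ in a network $H$ is the least $\eps\ge0$ such that
every slack is at least $-\eps$ and some flow uses only arcs of slack at most
$\eps$. By complementary slackness, $y$ is optimal exactly when its error is zero.
Clearly
\begin{equation}
\label{eq:lipschitz}
\err_H(y')\le\err_H(y)+\|y-y'\|.
\end{equation}
The supplies are \emph{generic} if $\phi(X)\ne0$ whenever
$\emptyset\ne X\subsetneq V$.

\begin{lemma}
\label{lem:close}
For generic supplies, $\|y-y'\|\le n\,(\err_H(y)+\err_H(y'))$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be flows that witness the two errors, let $\eps$ be the sum of
the errors, and let $z=y'-y$. Arcs $(v,w)$ used by $x$ satisfy
$z(v)-z(w)\le\eps$, and arcs used by $x'$ satisfy $z(v)-z(w)\ge-\eps$. Suppose the
sorted values of $z$ have a gap larger than $\eps$, and let $X$ be the set above
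it. Then $x$ sends nothing out of $X$ and $x'$ sends nothing into $X$. Hence
$\phi(X)=0$, a contradiction.
\end{proof}

So a network with generic supplies, a flow, and no negative cycle has a unique
optimal potential $y^*$. We write $s^*$ for its slacks. Its tight arcs connect all
vertices, because the support of every flow does.

\paragraph{Normalization.}
Given a network without negative cycles, we treat its weak components separately.
There is no flow unless the supplies of each sum to zero. Opposite every arc we
add an arc of cost $2n\max|c|+1$. This makes the network strongly connected and
creates no negative cycle. If the original network has a flow, no optimal flow
uses a new arc, since the difference of the two flows would contain an improving
cycle.

We then add an infinitesimal $\xi$ to every supply and subtract $n\xi$ from one of
them, which makes the supplies generic. We carry $\xi$ symbolically and set it to
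zero at the end, which preserves optimality. Nested subroutines use successively
smaller infinitesimals, to constant depth.

\subsection{Sampling from a cheap routing}

We use four known results. They concern graphs of size $m$ with polynomially
bounded integer data. Lengths $\ell_e$ are positive, and in (F2)--(F4) edges can
be traversed both ways. Here $\kappa=m^{o(1)}$, and we assume $\kappa\ge\log m$.

\begin{enumerate}[(F1)]
\item Minimum cost flow can be solved deterministically in $m\kappa$
time~\cite{CKLPPS,BCK}.

\item \emph{Minimum-ratio cycles}~\cite[Section~3]{CKLMP}. Let each edge also have
a \emph{gradient}, which is negated when the edge is traversed backward. The
\emph{ratio} of a closed walk is its total gradient divided by its total length. A
deterministic structure, built in $m\kappa$ time, supports edge insertions and
deletions in amortized time $\kappa$. After each update it returns a closed walk
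whose ratio is at least $1/\kappa$ times the maximum. The walk is given by at most
$\kappa$ edges and paths in an explicitly maintained forest made of copies of
graph edges.

\item \emph{Vertex sparsifiers}~\cite[Theorem~1.1 and Section~4.3]{KMP}. A
deterministic structure, built in $m\kappa$ time, supports insertions and
deletions of edges and of terminals in worst-case time $\kappa$. For the terminal
set $A$ it maintains a graph of size at most $(|A|+1)\kappa$ on a subset of the
vertices that contains $A$. No distance in this graph is below the true distance,
and distances between terminals are stretched by a factor of at most $\kappa$.

\item \emph{Random trees}~\cite{FRT,BGS17}. In $\softO(m)$ time one can sample a
rooted tree of depth $h=O(\log m)$ whose leaves are the vertices and whose edge
lengths halve at each depth. It shortens no distance and stretches each by
$O(\log m)$ in expectation.
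\end{enumerate}

For a vertex vector $g$ of sum zero, let
$\Gamma(g)=\min\{\sum_e\ell_e|f_e|:\partial f=g\}$. An \emph{$(f,W)$-sampler}
returns one signed edge or nothing, in such a way that
\[
\Pr[(e,+)]-\Pr[(e,-)]=\ell_ef_e/W\qquad\text{for every }e.
\]
This forces $\sum_e\ell_e|f_e|\le W$. A walk from (F2) has a sampler in which $W$
is its length: pick a uniformly random position on the walk, and locate it using
dynamic trees on the forest.

\begin{lemma}
\label{lem:router}
Consider a connected graph and an integer vector $g$ of sum zero, with all data
polynomially bounded. They undergo at most $m^2$ adaptively chosen updates, each
changing one length or two entries of $g$. With $m^{1+o(1)}$ preprocessing and
$m^{o(1)}$ amortized time per update or sample, we can maintain an $(f,W)$-sampler
with $\partial f=g$ whenever $g\neq0$. Except with probability $O(1/m)$, it always
satisfies $W\le\kappa'\,\Gamma(g)$, where $\kappa'=m^{o(1)}$.
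\end{lemma}

\begin{proof}
We approximate $g$ by sparser and sparser vectors, using trees as in sparse
recovery for the earth mover's distance~\cite{IP}. Let
$D=\lceil\sqrt{\log m/\log\kappa}\,\rceil$, $K=\lceil m^{1/D}\rceil$, and
$t_j=K^{D-j}$. Both $K$ and $\kappa^D$ are $m^{o(1)}$.

Each level $j=0,\dots,D$ has its own sparsifier $H_j$ from (F3) and a set of
\emph{links}. A link is an edge of $H_j$ together with an amount of flow, and its
cost is that amount times the length of the edge. A link is discarded when its
edge leaves $H_j$. Let $g_0=g$, and let $g_{j+1}$ be $g_j$ minus the net outflows
of the links of level $j$.

\emph{Rebuilding.} Level $j$ is rebuilt whenever the number of updates is
divisible by $t_j$, in increasing order of $j$. Between two of its rebuilds no
earlier level is rebuilt, so $g_j$ and $g_{j+1}$ change in $O(D\kappa)$ entries
per update. Let $J_j=O(D\kappa t_j)$ bound the number of entries changed in this
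period plus the number of endpoints of changed edges.

To rebuild, we discard the old links and make the support of $g_j$ the terminal
set of $H_j$. For $j<D$, we route $g_j$ in a random tree for $H_j$ and drop the
$hJ_j$ tree edges on which the flow costs most. Of $O(\log m)$ independent trees
we keep the one whose remaining cost is least.

Next we represent each tree node by a leaf below it. This stretches each tree edge
by $O(1)$, and turns the remaining flow into shipments between vertices of $H_j$.
We route the net outflows of these shipments optimally in $H_j$ by (F1), and the
result gives the new links. For $j=D$ we route all of $g_D$ optimally in $H_D$, so
$g_{D+1}=0$.

Right after a rebuild, $g_{j+1}$ is supported on the representatives of the ends
of the dropped edges. It therefore always has $O(hJ_j)$ nonzero entries. So
rebuilding any level $j$ takes $t_jm^{o(1)}$ time, which gives the amortized
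bound.

\emph{Cost of the links.} Let $g^\circ$ and $\Gamma^\circ$ be $g_j$ and $\Gamma$
at a rebuild of level $j<D$. Let $\mu$ be the minimum of
$\Gamma^\circ(g^\circ-q)$ over vectors $q$ of sum zero with at most $J_j$ nonzero
entries. Until the next rebuild we have $\Gamma(g_j)\ge\mu$. Indeed, deleting the
changed edges from a routing of $g_j$ leaves a routing of $g^\circ-q$ for such a
$q$.

Fix a minimizing $q$ and optimal shipments for $g^\circ-q$. Cancel the shipments
between two nonterminals, adjusting $q$ accordingly. Then move each nonterminal in
the support of $q$ to its nearest terminal, which at most doubles the length of
each shipment. We get a vector $q'$, supported on at most $J_j$ terminals, with
$\Gamma^\circ(g^\circ-q')\le2\mu$.

This vector is fixed before the trees are drawn, so routing $g^\circ-q'$ in a
random tree costs $O(\kappa\log m)\mu$ in expectation. The tree routings of
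$g^\circ$ and $g^\circ-q'$ differ on at most $hJ_j$ edges. Hence the best tree has
remaining cost $O(\kappa\log m)\mu$, except with probability $m^{-4}$.

If no rebuild fails, the links of each level $j$ always cost at most
$\kappa_1\Gamma(g_j)$, where $\kappa_1=O(\kappa\log m)$. Then
$\Gamma(g_{j+1})\le(1+\kappa_1)\Gamma(g_j)$, and all links together cost at most
$(1+\kappa_1)^{D+1}\Gamma(g)$. In particular, every $g_j$ is polynomially bounded.

\emph{Sampling.} Choose a link with probability proportional to its cost. Say it
sends flow from $v$ to $w$ and has length $\lambda\ge\dist(v,w)$. We keep a copy
of (F2) with all gradients zero, and temporarily insert an edge from $w$ to $v$ of
length $1$ and gradient $1$. The maximum ratio is now at least $1/(2\lambda)$. So
the returned walk traverses the new edge $p\ge1$ times net, and its length is at
most $2\kappa\lambda p$. The rest of the walk, divided by $p$, routes one unit
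from $v$ to $w$.

Pick a uniform position in $[0,2\kappa\lambda p)$. Return the signed edge at that
position of the walk, unless there is none or it is the new edge. Altogether this
is an $(f,W)$-sampler with $\partial f=g$, where $W$ is $2\kappa$ times the total
cost of the links.
\end{proof}

\subsection{The algorithm}
\label{sec:process}

Consider a network of size at most $m$ with generic supplies, a flow, no negative
cycle, and integer costs bounded in absolute value by $C=m^{O(1)}$, where
$C\ge1$. Multiply the costs by $m^5$ and put $\Lambda=nCm^5$. Each $s^*(e)$ is the
signed cost of the cycle that $e$ forms with a spanning tree of tight arcs. So it
is either zero or in $[m^5,\Lambda]$.

The algorithm keeps an integer length $\ell_e$ for each arc, as a guess at its
slack, and adjusts one length per step. When a guess becomes very small, the arc
is declared tight. This follows the interior point method for incremental strong
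connectivity in~\cite{CKLMP}, with a second kind of step that accounts for the
supplies. Sampling edges from a path, instead of updating all of them, appears
in~\cite{BGS21}.

Initially $\ell_e=\Lambda$ for all arcs. Some arcs become \emph{frozen}, and these
have length $1$ from then on. Let $\bar\ell_e=0$ for frozen arcs and
$\bar\ell_e=\ell_e$ otherwise. We run (F2) with gradients $\bar\ell_e-c_e$.

Let $g$ place the total supply of each component of the frozen arcs at one vertex
of that component. Put $Z=n^2\Lambda$. We keep a unit $U$ with
$Z\le\|g\|_1/U\le2Z$. Since $\|g\|_1$ never increases, it suffices to reset $U$ to
$\|g\|_1/(2Z)$ when the lower bound fails. Let $\tilde g$ be $g/U$ rounded toward
zero, with one fixed entry adjusted to make the sum zero. We apply
Lemma~\ref{lem:router} to $\tilde g$.

Each reset at least halves $U$, so a given component has a nonzero rounded supply
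at only $O(\log Z)$ resets. At most $2n$ components ever exist. Hence $\tilde g$
undergoes $O(n\log m)$ updates, which we find using a heap.

Let $\eta=1/(8\kappa')$ and $\rho=\eta/(8\kappa)$. Until the frozen arcs connect
all vertices, we repeat the following step.
\begin{enumerate}
\item If the walk returned by (F2) has ratio at least $\eta/\kappa$, sample from
it. Otherwise use the sampler of Lemma~\ref{lem:router}.
\item If the sample is $(e,\pm)$ and $e$ is not frozen, replace $\ell_e$ by one of
the two integers $\ell'_e$ on either side of $\ell_e/(1\pm\rho)$. Choose it at
random so that $\mathsf E[\ell_e/\ell'_e]=1\pm\rho$.
\item If the new length exceeds $\Lambda$, lower it to $\Lambda$. If it is below
$m^2$, freeze $e$.
\end{enumerate}
We output the potential that makes a spanning tree of frozen arcs tight.

\subsection{Analysis}

\begin{lemma}
\label{lem:gain}
Suppose that $s^*$ vanishes on all frozen arcs and that the guarantee of
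Lemma~\ref{lem:router} holds. Then the $(f,W)$-sampler used in a step satisfies
\[
\frac1W\sum_ef_e\bigl(\bar\ell_e-s^*(e)\bigr)\ge\frac\eta\kappa .
\]
\end{lemma}

\begin{proof}
For a closed walk the left side is its ratio, by~\eqref{eq:identity}. So assume
that the second sampler is used. Then every closed walk has ratio at most $\eta$.
This means that the difference constraints
\[
|s_y(e)-\bar\ell_e|\le\eta\ell_e\qquad\text{for all }e
\]
have no negative cycle, so some potential $y$ satisfies them. We claim that
$\tilde g\cdot(y^*-y)\ge\Gamma(\tilde g)/4$.

Take an optimal flow and alter it on frozen arcs so that its net outflows become
$g$. Decompose it into paths and cycles that agree with its signs, discard the
cycles, and divide by $U$. The resulting vector $x$ has $\partial x=g/U$ and
$|x_e|\le Z$. It is nonnegative on unfrozen arcs, and $s^*$ vanishes on its
support. Every path uses an unfrozen arc, so
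\[
a:=\sum_{e\text{ unfrozen}}x_e\ell_e\ \ge\ m^2Z/2\ \ge\ 10mZ .
\]
The frozen arcs therefore have $\sum_e|x_e|\ell_e\le a/10$.

Let $x'$ route $\tilde g-g/U$ on a spanning tree. Then $\|x'\|_1\le n^2$, so
$\Lambda\|x'\|_1\le Z\le a/30$. It follows that $\Gamma(\tilde g)\le2a$. Since
$|s_y-s^*|\le3\Lambda$, identity~\eqref{eq:identity} gives
\[
\tilde g\cdot(y^*-y)=\sum_e(x_e+x'_e)\bigl(s_y(e)-s^*(e)\bigr)
\ge(1-\eta)a-\frac a{10}-\frac a{10}\ge\frac a2,
\]
which proves the claim. Applying~\eqref{eq:identity} once more,
\[
\frac1W\sum_ef_e\bigl(\bar\ell_e-s^*(e)\bigr)
=\frac1W\sum_ef_e\bigl(\bar\ell_e-s_y(e)\bigr)+\frac{\tilde g\cdot(y^*-y)}W
\ge-\eta+\frac1{4\kappa'}=\eta. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:steps}
With probability at least $9/10$, the algorithm outputs $y^*$ within $m^{1+o(1)}$
time.
\end{lemma}

\begin{proof}
Stop the process as soon as the guarantee of Lemma~\ref{lem:router} fails, or an
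arc with $s^*(e)>0$ is about to be frozen. Define
\[
\Phi=\sum_{e\text{ unfrozen}}\Bigl(\ln\ell_e+\frac{s^*(e)}{\ell_e}\Bigr)\ \ge0 .
\]
Initially $\Phi=O(m\log m)$. Lowering a length to $\Lambda$ does not increase
$\Phi$, because $s^*\le\Lambda$, and neither does freezing an arc.

When $\ell_e$ is replaced by $\ell'_e$, put $\zeta=\ell_e/\ell'_e-1$. Then
$\mathsf E[\zeta]=\pm\rho$, and $|\zeta|\le2\rho$ because $\ell_e\ge m^2$. The
change in $\Phi$ is
\[
-\ln(1+\zeta)+\zeta\,\frac{s^*(e)}{\ell_e}\le
-\zeta\,\frac{\ell_e-s^*(e)}{\ell_e}+4\rho^2 .
\]
By the definition of a sampler and Lemma~\ref{lem:gain}, the expected change in
one step is at most $-\rho\eta/\kappa+4\rho^2=-4\rho^2$.

So $\Phi$ is a nonnegative supermartingale, and the expected number of steps is
$O(m\log m/\rho^2)=m^{1+o(1)}$. If an arc with $s^*(e)>0$ is about to be frozen,
then $\Phi\ge m^5/m^2$. By the maximal inequality this has probability $o(1)$.
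Markov's inequality for the number of steps completes the proof.
\end{proof}

\subsection{Recovering a flow}

We use the isolation argument of Gamarnik, Shah, and Wei~\cite{GSW}. Keep only the
arcs that are tight for $y^*$, and give them independent uniform costs in
$\{1,\dots,4m\}$. Once the other costs are fixed, at most one cost for an arc $e$
admits both an optimal flow that uses $e$ and one that does not. So with
probability at least $3/4$, all optimal flows have the same support. This support
is a spanning tree, since some optimal flow is supported on a forest and the
supplies are generic. No other arc is tight for the new optimal potential, as it
could then be given a small positive flow.

A second run of the algorithm therefore finds this tree, and the tree determines a
flow. We check that this flow and the first potential are feasible and
complementary. If they are not, or if the time bound is exceeded, we start over.
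Each attempt succeeds with probability at least $1/2$. For a general input, we
first test for a negative cycle using (F1) and then normalize.

\begin{theorem}
\label{thm:small}
Consider a network of size $m$ with real supplies and integer costs of absolute
value $m^{O(1)}$. In $m^{1+o(1)}$ expected time we can compute an optimal
potential and an optimal flow supported on a forest, or report that the network
has a negative cycle or no flow.
\end{theorem}

\section{An Almost-Quadratic Algorithm for Dense Instances}
\label{sec:dense}

Let $R$ and $B$ be the vertices of positive and of negative supply, with
$|R|+|B|=n$, and let $G$ be the complete bipartite network from $R$ to $B$ with
real costs. We call its arcs \emph{edges} and assume that the supplies are generic.
In this section $y^*$ and $s^*$ always refer to $G$, and $G_\theta$ is the set of
edges with $s^*(e)\le\theta$.

\subsection{A high-level description}

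As in cost scaling, we approximate $y^*$ better and better, and so learn
$G_\theta$ for smaller and smaller $\theta$. To skip scales, we use the potential
that makes a spanning tree of $G_\theta$ tight. It stays accurate until the
threshold passes the slack of a tree edge. For a random tree this happens only
$\softO(n)$ times in all, but we cannot afford to inspect every edge each time.

We therefore use a hierarchy of smaller networks, in the spirit of Eppstein's
offline algorithm for dynamic spanning trees~\cite{Eppstein}. A network of about
$n^2/h$ arcs will need replacing only $\softO(h)$ times. We do not know when it
stops being accurate, so we work on it for a fixed budget and then check the
result in the next larger network.

All networks below have the vertices and supplies of $G$. We access them through
two operations.

\begin{lemma}
\label{lem:refine}
Let $H$ be such a network and $y$ a potential.
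\begin{enumerate}[(a)]
\item $\err_H(y)$ can be computed by $O(\log n)$ applications of
Theorem~\ref{thm:small} to subgraphs of $H$.
\item Given $\beta>0$ with $\|y-y^*\|\le\beta$ and $\err_H(y^*)\le\beta/(6n)$, one
application gives $y'$ with $\|y'-y^*\|\le\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), binary search over the slacks for the least value at which the arcs of at
most that slack carry a flow.

For (b), let $\alpha=\beta/(6n)$, and let $H^-$ consist of the arcs with
$|s_y(e)|\le2\beta$. It contains the flow that witnesses the error of $y^*$, so
$\err_{H^-}(y^*)\le\alpha$. Give its arcs the integer costs
$\lceil s_y(e)/\alpha\rceil+1$. There is no negative cycle, because all slacks of
$y^*$ are at least $-\alpha$. If $p$ is an optimal potential for these costs, then
$y'=y+\alpha p$ has $\err_{H^-}(y')\le2\alpha$. Lemma~\ref{lem:close} gives
$\|y'-y^*\|\le3n\alpha=\beta/2$.
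\end{proof}

\subsection{Random forests}

Let $D=\lceil\sqrt{\log n}\,\rceil$. For $0\le i\le D$, let
$h_i=\lceil n^{i/D}\rceil$ and $m_i=\lceil n^2/h_i\rceil$. Put the vertices in a
random order $v_1,\dots,v_n$, and give the edges distinct random priorities. An
edge is \emph{owned} by its later endpoint. Its \emph{key} is the position of its
owner, with ties broken by priority.

At level $i\ge1$, the \emph{hubs} are $v_1,\dots,v_{h_i}$, and a \emph{hub edge}
is an edge incident to a hub. For an edge set $E$, let $T_i(E)$ be the minimum
spanning forest, by keys, of the hub edges in $E$. A forest edge is a \emph{leaf
edge} if one of its endpoints is a non-hub of degree one in the forest. Otherwise
it is a \emph{core edge}.

For the analysis, list the edges $e_1,e_2,\dots$ by increasing $s^*$, with ties
broken in advance, and let $E_j=\{e_1,\dots,e_j\}$. For each level $i\ge1$ we
place weighted \emph{events} on the real line:
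\begin{itemize}
\item a \emph{tree event} of weight $n$ at $s^*(e_j)$, if $e_j\in T_i(E_j)$;
\item a \emph{core event} of weight $m_i$ at $s^*(e_j)$, if $e_j$ is a core edge
of $T_i(E_j)$;
\item for each hub edge $e$, a \emph{removal event} of weight $1$ at $\tau_i(e)$.
This is the least $\theta$ such that the ends of $e$ are connected in $G_\theta$
by hub edges of key at most that of $e$.
\end{itemize}
Let $w(I)$ be the total weight of the events in an interval $I$, over all levels.
An edge is \emph{stray} at level $i$ if, for some $\theta$, it lies in $G_\theta$
and joins two components of $T_i(G_\theta)$. The next lemma is a backward analysis
akin to the sampling lemma of Karger, Klein, and Tarjan~\cite{KKT}.

\begin{lemma}
\label{lem:events}
We have $\mathsf E[w(\reals)]=O(Dn^2\log^2n)$. The expected number of stray edges
at level $i$ is at most $m_i$.
\end{lemma}

\begin{proof}
Fix a level and write $h=h_i$. The \emph{greedy forest} of a subgraph is the
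spanning forest obtained by scanning its edges in the order $e_1,e_2,\dots$. Let
$G^t$ consist of the hub edges among $v_1,\dots,v_t$, and let $d_t$ be the degree
of $v_t$ in the greedy forest of $G^t$.

For $t\le h$, condition on the set $\{v_1,\dots,v_t\}$. This fixes the forest and
leaves $v_t$ uniform, so $\mathsf E[d_t]\le2$. For $t>h$, condition also on the
set of hubs. Non-hubs are pairwise nonadjacent in the forest, so the sum of
$(\deg-1)^+$ over them is at most $h$. Hence $\mathsf E[(d_t-1)^+]\le h/(t-h)$.

Now fix the vertex order. At time $j$, divide the hub edges in $E_j$ owned by
$v_t$ into \emph{groups}, according to the component of $G^{t-1}\cap E_j$ that
contains their other end. As $j$ grows, groups only grow and merge. Exactly $d_t$
edges start a new group when they arrive, and we call them \emph{founders}. An
edge $e_j$ lies in $T_i(E_j)$ exactly when it has the least priority in its group.

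Charge each arriving edge to a founder in its group. The $a$th edge charged to a
founder arrives in a group of size at least $a$, so it is a tree event with
probability at most $1/a$. Thus the edges owned by $v_t$ give at most
$d_t(1+\ln n)$ tree events in expectation. If $t>h$ and $d_t\le1$, they give no
core events, since $v_t$ never has degree two. Summing over $t$, we expect
$O(n\log^2n)$ tree events and $O(h\log^2n)$ core events. This proves the first
claim.

A stray edge $vw$ joins two non-hubs, and it belongs to the greedy forest of the
subgraph induced by $v$, $w$, and the hubs. Given the set of the first $h+2$
vertices, the pair $v_{h+1}v_{h+2}$ is an edge of the greedy forest of that set
with probability at most $2/(h+2)$. There are at most $n^2/2$ pairs of non-hubs,
which proves the second claim.
\end{proof}

\paragraph{Maintaining the forests.}
Each level keeps a set of hub edges and its minimum spanning forest, in
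polylogarithmic amortized time per insertion or deletion~\cite{HLT}. Level $i$ is
\emph{pruned at $\theta$} if its set is $\{e:\tau_i(e)\le\theta\}$. This set
contains the hub edges of $G_\theta$, and the ends of any other member are joined
by hub edges of $G_\theta$ with smaller keys. So its forest is $T_i(G_\theta)$.

To pass from $\theta$ to a smaller $\theta'$, we repeatedly delete a forest edge
that is not in $G_{\theta'}$. A deleted edge has $\tau_i>\theta'$, because it was
in the forest. At the end, the forest shows that every remaining edge has
$\tau_i\le\theta'$. The level is then pruned at $\theta'$, and the deletions
correspond to its removal events in $(\theta',\theta]$.

\subsection{Constructing a smaller network}

Our networks consist of edges of $G$ and of \emph{backward arcs}, which are
reversed edges with negated costs. Let $H$ be such a network, let $1\le i<D$, and
let $T=T_i(G_\theta)$. If $r\in R$ and $b\in B$ lie in one component of $T$, the
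\emph{defect} of the edge $(r,b)$ is the signed cost of the path from $r$ to $b$
in $T$, minus $c(r,b)$. The \emph{reduction} $H'$ of $H$ at level $i$ consists of:
\begin{itemize}
\item the backward arcs of $H$, the edges of $T$, and the reversals of the core
edges of $T$;
\item the edges of $H$ in $G_\theta$ that join two components of $T$;
\item the $m_i$ edges of $H$ of largest defect, among those within a component of
$T$.
\end{itemize}
It can be built in near-linear time from a potential that makes $T$ tight.

\begin{lemma}
\label{lem:reduce}
If $\err_H(y^*)\le\sigma\le\theta$ and $w((\sigma,\theta])<m_i$, then
$\err_{H'}(y^*)\le3n\sigma$.
\end{lemma}

\begin{proof}
An edge of a minimum spanning forest stays in it when other edges are deleted. So
every $e_j\in T$ lies in $T_i(E_j)$ and is a tree event. If $e_j$ is the last core
edge of $T$, then $T_i(E_j)$ contains all core edges of $T$. A non-hub endpoint of
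$e_j$ meets at least two of them, so $e_j$ is a core event. By the bound on $w$,
every core edge of $T$ has $s^*\le\sigma$, and fewer than $m_i/n$ leaf edges have
$s^*>\sigma$. Call the non-hub ends of these leaf edges \emph{stale}.

The defect of an edge equals the total slack of its path in $T$ minus its own
slack. If neither end is stale, the defect is therefore at most $n\sigma$. Fewer
than $m_i$ edges have a stale end. So $H'$ keeps every edge of $H$ whose defect
exceeds $n\sigma$.

Take a flow that witnesses $\err_H(y^*)\le\sigma$, and let $(r,b)$ be an edge it
uses that is missing from $H'$. This edge is in $G_\theta$, so it lies within a
component of $T$. Its path in $T$ is a directed path of $H'$: the first and last
edges are traversed from $R$ to $B$, and all the others are core edges.

The path has total slack at most $\sigma+n\sigma$, and each of its backward arcs
has slack at least $-\sigma$. So each of its arcs has slack at most $3n\sigma$.
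Reroute the flow along these paths. Since every arc of $H'$ has slack at least
$-\sigma$, the lemma follows.
\end{proof}

\subsection{The recursion}

We measure \emph{work} as one unit per forest update, and one unit per vertex and
arc of each network that is scanned, built, or passed to Theorem~\ref{thm:small}.
A unit takes $n^{o(1)}$ amortized expected time. Let $N=n^6$ and
$Q_i=N^{3(D-i)}$. For a sufficiently large constant $c_0$, define
\[
A_D=0,\qquad A_i=4A_{i+1}+c_0\,n^{1/D}\log^2n .
\]
Then $A_0=2^{O(\sqrt{\log n})}$.

For $0\le i<D$, the procedure $\textsc{Advance}(i,H,y,\theta)$ repeats the
following \emph{epoch}. It uses the test $s_y(e)\le\theta$ for membership in
$G_\theta$.
\begin{enumerate}
\item If $i+1=D$, let $y'$ make the forest of level $D$ tight. Otherwise build the
reduction $H'$ of $H$ at level $i+1$, and let $y'$ be the result of
$\textsc{Advance}(i+1,H',y,\theta)$ with a work budget of $2A_{i+1}m_{i+1}$.
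Reinsert all edges that this call left deleted.
\item Compute $\delta=\err_H(y')$, and stop if $\delta=0$.
\item Let $\nu=\delta/(N^2Q_{i+1})$. Starting from $y'$ and $\beta=2n\delta$,
apply Lemma~\ref{lem:refine}(b) and halve $\beta$ until $\beta\le\nu$. Let $y$ be
the result. Set $\theta=3j\nu$ for a uniformly random $j\in\{1,\dots,N\}$, and
prune all levels above $i$ at $\theta$.
\end{enumerate}
A call also stops if a step cannot be carried out. If its budget, which includes
the work of its descendants, does not cover the next operation, the call and its
descendants stop. It returns the potential of least error in $H$ among its input
$y$ and the potentials evaluated in step~2.

A call or epoch is \emph{ready} if $\|y-y^*\|\le\theta$, the membership test is
correct, and all levels above $i$ are pruned at $\theta$. An execution is
\emph{lucky} if each level $i$ has at most $10Dm_i$ stray edges, and no threshold
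drawn in step~3 is within $\nu$ of any $s^*(e)$. In a lucky execution, a reduction
built at level $i$ in a ready epoch has $O(Dm_i)$ arcs, since each level adds
fewer than $n\le m_i$ backward arcs.

\begin{lemma}
\label{lem:advance}
In a lucky execution, consider a ready call $\textsc{Advance}(i,H,y,\theta)$ in
which $H$ has $O(Dm_i)$ arcs and $\err_H(y^*)\le\eps$. If the call is allowed at
least $A_i\bigl(w((\eps,\theta])+m_i\bigr)$ units of work, it returns a potential
whose error in $H$ is at most $Q_i\eps$.
\end{lemma}

\begin{proof}
We use downward induction on $i$. If $\theta\le\eps$, the input has error at most
$2\eps$ by~\eqref{eq:lipschitz}. Otherwise consider a ready epoch with threshold
$\theta>\eps$. Let $\sigma$ be the least value in $[\eps,\theta]$ with
$w((\sigma,\theta])<m_{i+1}$.

If $i+1<D$, Lemma~\ref{lem:reduce} gives $\err_{H'}(y^*)\le3n\sigma$. By
induction, the budget in step~1 suffices for $\err_{H'}(y')\le3nQ_{i+1}\sigma$.
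Lemma~\ref{lem:close} then gives $\|y'-y^*\|\le6n^2Q_{i+1}\sigma$. If $i+1=D$,
every vertex is a hub, so the forest is a spanning tree and each of its edges is a
core event. These edges have $s^*\le\sigma$, so $\|y'-y^*\|\le n\sigma$. In both
cases,
\begin{equation}
\label{eq:delta}
\delta\le7n^2Q_{i+1}\sigma .
\end{equation}

If $\delta\le Q_i\eps$ we are done, because the call keeps its best potential
whatever happens later. Suppose $\delta>Q_i\eps$. Then $\sigma>\eps$
by~\eqref{eq:delta}, so $w([\sigma,\theta])\ge m_{i+1}$ by the minimality of
$\sigma$. Also $\eps<\nu/N$, and $\|y'-y^*\|\le2n\delta$ by Lemma~\ref{lem:close}.
So Lemma~\ref{lem:refine}(b) applies throughout step~3, and the new $y$ has
$\|y-y^*\|\le\nu$. By~\eqref{eq:delta}, the new threshold $\theta'$ satisfies
\[
\eps<3\nu\le\theta'\le21n^2\sigma/N<\sigma .
\]
Since the execution is lucky, the next epoch is ready. Moreover
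$w((\theta',\theta])\ge m_{i+1}$.

Let $w_0=w((\eps,\theta])$ for the initial threshold. The intervals
$(\theta',\theta]$ are disjoint, so the goal is reached within $w_0/m_{i+1}+1$
epochs. Pruning deletes at most $w_0$ edges in total. Each epoch spends at most
$4A_{i+1}m_{i+1}$ units on the recursive call and the reinsertions. Its other work
is dominated by $O(D\log n)$ applications of Theorem~\ref{thm:small} to networks
of size $O(Dm_i)$, which take $O(n^{1/D}\log^2n)\,m_{i+1}$ units. The total is at
most $A_i(w_0+m_i)$.
\end{proof}

We run $\textsc{Advance}(0,G,0,\theta)$ with $\theta=n\max|c|$ and all hub edges
present. This call is ready, since $\|y^*\|\le\theta$ and $G_\theta=G$. Its budget
is $A_0(\bar w+n^2)=n^{2+o(1)}$, where $\bar w$ is ten times the bound on
$\mathsf E[w(\reals)]$ in Lemma~\ref{lem:events}.

Fewer than $n^3$ thresholds are drawn. Each edge rules out at most one value of
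$j$, so a draw fails with probability at most $n^2/N=n^{-4}$. By Markov's
inequality, the execution is lucky and has $w(\reals)\le\bar w$ with probability
at least $1/2$. In that case Lemma~\ref{lem:advance} with $\eps=0$ gives a
potential of error zero. We repeat until this happens, and then find a flow on the
tight edges by Theorem~\ref{thm:small}.

\begin{theorem}
\label{thm:dense}
For a complete bipartite transportation instance on $n$ points with real supplies
and real costs, an optimal flow and an optimal potential can be computed in
$n^{2+o(1)}$ expected time.
\end{theorem}

\section{An Exact Algorithm for Planar Graphs}
\label{sec:planar}

We now combine the three subroutines to prove the main result.

\begin{theorem}
\label{thm:main}
Let $G$ be a directed planar graph with $n$ vertices and arcs in total, with real
costs, real supplies, and capacities in $[0,\infty]$. If a minimum cost flow
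exists, one can be computed in $n^{3/2+o(1)}$ expected time.
\end{theorem}

We first remove the capacities. An arc $e=(v,w)$ of finite capacity $u_e$ is
replaced by a vertex of supply $-u_e$, which has an arc of cost $c_e$ from $v$ and
an arc of cost $0$ from $w$. The supply of $w$ increases by $u_e$. This only
subdivides an edge, so the graph stays planar. The normalization of
Section~\ref{sec:defs} also preserves planarity.

We may therefore assume a strongly connected planar network with generic supplies
and no negative cycle. We write $n$ for its size, which has grown by a constant
factor.

\subsection{Contracting arcs}

The following is the principle behind the algorithms of Tardos~\cite{Tardos} and
Orlin~\cite{Orlin}.

\begin{lemma}
\label{lem:contract}
Let $\tilde x$ be an optimal flow for supplies $\tilde\phi$, and let
$\Delta=\|\phi-\tilde\phi\|_1$. Then every arc with $\tilde x_e>\Delta$ is tight
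for $y^*$. Every component $X$ of the spanning subgraph formed by these arcs has
$|\phi(X)|\le n\Delta$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal flow for $\phi$ that is closest to $\tilde x$ in the
$\ell_1$ norm. Decompose $x-\tilde x$ into paths and cycles that agree with its
signs. A cycle could be added to $\tilde x$ or subtracted from $x$, so it would
have cost zero, and subtracting it would bring $x$ closer to $\tilde x$. So there
are only paths, and they carry $\Delta/2$ in total. Thus $\tilde x_e>\Delta$
implies $x_e>0$, and $e$ is tight.

Each of the fewer than $n$ arcs that enter or leave $X$ has
$\tilde x_e\le\Delta$. Hence $|\tilde\phi(X)|\le(n-1)\Delta$, and
$|\phi(X)|\le n\Delta$.
\end{proof}

To \emph{contract} these arcs, we take a potential $p$ that makes a spanning
forest of them tight, and replace the costs by $s_p$. We then merge each component
into one vertex, add up its supplies, and delete loops. The new network is planar
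and strongly connected, and its supplies are generic. The function $y^*-p$ is
constant on each component. By complementary slackness, it is the optimal
potential of the new network. Once a single vertex remains, $y^*$ is the sum of
the potentials $p$ that were used.

\subsection{Two kinds of simple supplies}

The next two lemmas concern a strongly connected planar network of size at most
$n$ with real costs and no negative cycle.

\begin{lemma}
\label{lem:few}
If $\tilde\phi$ is real and has $O(\sqrt n)$ nonzero entries, an optimal flow for
$\tilde\phi$ can be computed in $n^{1+o(1)}$ expected time.
\end{lemma}

\begin{proof}
A planar shortest path computation with negative real lengths takes $\softO(n)$
time~\cite{FR}, and lets us assume nonnegative costs. By Theorem~\ref{thm:table},
we find the distances from the vertices of positive supply to those of negative
supply in $\softO(n)$ expected time. By Theorem~\ref{thm:dense}, we find an
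optimal potential $z$ for this transportation instance in $n^{1+o(1)}$ expected
time.

Dijkstra's algorithm now computes $y(v)=\max_r\,(z(r)-\dist(r,v))$, where $r$
ranges over the vertices of positive supply. All slacks of $y$ are nonnegative. We
have $y\ge z$ where the supply is positive and $y\le z$ where it is negative. So
$\tilde\phi\cdot y\ge\tilde\phi\cdot z$. The right side is the cost of a flow,
namely the optimal transportation routed along shortest paths. Hence $y$ is
optimal. Theorem~\ref{thm:small}, applied to its tight arcs with zero costs, gives
an optimal flow.
\end{proof}

The second lemma uses planar duality to exchange costs and supplies, as in the
work of Kaplan and Nussbaum~\cite{KN}.

\begin{lemma}
\label{lem:integer}
If $\tilde\phi$ has integer entries of absolute value $n^{O(1)}$, an optimal flow
for $\tilde\phi$ can be computed in $n^{1+o(1)}$ expected time.
\end{lemma}

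\begin{proof}
Route $\tilde\phi$ on a spanning tree, ignoring arc directions. This gives a
polynomially bounded integer vector $x^0$ with $\partial x^0=\tilde\phi$. In a
connected plane graph the circulations are exactly the differences of functions on
the faces. So the vectors $x$ with $\partial x=\tilde\phi$ are those of the form
\[
x_e=x^0_e-p(\mathrm{left}(e))+p(\mathrm{right}(e)).
\]

Form the dual network, which has an arc of cost $x^0_e$ from $\mathrm{left}(e)$ to
$\mathrm{right}(e)$ for each arc $e$. Then $x_e$ is the slack of this arc under
$p$. Regard $c$ as a vector on the dual arcs, and let the dual supplies be
$\psi=\partial c$. Then $c\cdot x=c\cdot x^0-\psi\cdot p$.

Minimizing $c\cdot x$ subject to $x\ge0$ is therefore the same as finding an
optimal potential $p$ of the dual network. One exists because the primal problem
has an optimum. The dual network has real supplies and polynomially bounded
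integer costs, so Theorem~\ref{thm:small} applies.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil\sqrt n\,\rceil$. While more than $k$ vertices remain, let $\tau$ be
the $k$th largest absolute supply, which is positive by genericity, and perform
the following \emph{round}.
\begin{enumerate}
\item Choose $k$ vertices of largest absolute supply. Form $\tilde\phi$ by moving
the supplies of all other vertices to one of them. Apply Lemma~\ref{lem:few}, and
contract as in Lemma~\ref{lem:contract}.
\item Form $\tilde\phi$ by rounding the new supplies toward zero to multiples of
$\tau/(4n^2)$, and adjusting one entry so that the sum is zero. Apply
Lemma~\ref{lem:integer} with $\tau/(4n^2)$ as the unit, and contract again.
\end{enumerate}

In step~1 we have $\Delta\le2n\tau$, so afterward every supply is at most
$2n^2\tau$ in absolute value. The integers in step~2 are therefore $O(n^4)$, as
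Lemma~\ref{lem:integer} requires. In step~2 we have $\Delta\le\tau/(2n)$, so
afterward every supply is at most $\tau/2$ in absolute value.

Each of the $k$ chosen vertices had absolute supply at least $\tau$, so each has
been merged with another vertex. The number of vertices thus drops by at least
$k/2$. There are $O(\sqrt n)$ rounds, and each takes $n^{1+o(1)}$ expected time.

When at most $k$ vertices remain, we apply Lemma~\ref{lem:few} to the exact
supplies. Now $\Delta=0$, so by genericity the contraction leaves a single vertex,
and we know $y^*$. Theorem~\ref{thm:small}, applied with zero costs to the tight
arcs of the uncontracted network, gives an optimal flow.
\end{proof}

\subsection{Recovering a transportation map}

For an uncapacitated input, the flow we compute is supported on a forest. To
decompose it into shipments, process the vertices in topological order. Each
vertex concatenates the lists of (source, amount) pairs that reach it and adds its
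own supply, if positive. It then splits the list among its demand and its outgoing
arcs. With balanced search trees this takes $O(n\log n)$ time and produces $O(n)$
shipments. Each follows tight arcs, and hence a shortest path.

\begin{corollary}
Let real supplies and demands of equal total be placed at the vertices of a
connected undirected planar graph of size $n$ with positive real edge lengths. An
optimal transportation map under its shortest-path metric can be computed in
$n^{3/2+o(1)}$ expected time. In particular, this holds for the $L_1$ metric on a
product set $X\times Y\subset\reals^2$ of $n$ points with arbitrary real
coordinates.
\end{corollary}

\end{document}
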